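# Learning class proportions with the fewest kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportion of positives in unlabeled data can be estimated by writing both classes as mixtures of common kernels and finding where the likelihood stops being flat. This is the AlphaMax algorithm of Jain, White, Trosset and Radivojac (2016), who name better kernel density estimation as one way to improve it. We determine how much a better choice of kernels can achieve. For quadratic densities on the ball in dimension $d\ge2$, the least number of predefined kernels, of any shape, that keeps the likelihood flat to within $\varepsilon$ of the class prior is

$$\varepsilon^{-\gamma_d+o(1)},\qquad \gamma_d=\max\Big\{\frac{d-1}{4},\ \frac{d-3}{2}\Big\}.$$

The main step is a construction in which the product of two real numbers imitates an inner product in high dimension. We also show that $\gamma_d$ is the exact exponent for linear programs that approximate the positive semidefinite cone of order $d+1$. For $3\times3$ matrices the optimal size is $\varepsilon^{-1/4+o(1)}$.

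## 1. Introduction

Many data sets consist of some confirmed positives and a large number of unlabeled examples. A registry of diagnosed patients, for instance, does not say who in the general population is healthy. The first quantity one wants from such data is usually the prevalence of the positive class.

Jain et al. (2016) write the density of the unlabeled data as $f=\alpha f_1+(1-\alpha)f_0$, where $f_1$ is the density of the positives. They show that the valid proportions fill an interval $(0,\alpha^*]$, with $\alpha^*=\inf f/f_1$, and they take $\alpha^*$ as the target. Their AlphaMax algorithm fits a kernel mixture $\sum_i w_i\kappa_i$ to $f$ and divides each weight between the two classes:

$$c=\sum_i\beta_iw_i,\qquad h_1=\frac1c\sum_i\beta_iw_i\kappa_i,\qquad h_0=\frac1{1-c}\sum_i(1-\beta_i)w_i\kappa_i .$$

It maximizes the likelihood for each value of $c$. The resulting curve is expected to be flat up to $\alpha^*$ and to fall afterwards.

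This target is the hardest one for this model. At $\alpha^*$ the negative density touches zero, and a nonnegative combination of kernels is small only where all of its terms are small. Even very simple densities may therefore need many kernels. We ask how many, when the kernels can be designed freely.

We answer the question for quadratic densities by finding the exact exponent in every dimension. We first state the result and reduce it to a factorization problem. We then construct the kernels and prove that no other choice has a smaller exponent. All results concern the limit of infinite samples.

## 2. Resolution and the optimal number of kernels

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Densities are taken with respect to the uniform probability measure on $\mathcal X$. A *dictionary* $\mathcal K$ is any finite set of densities, called kernels.

AlphaMax scores $h_1$ on the positive sample and $c\hat f_1+(1-c)h_0$ on the unlabeled sample. We give it infinite samples, weighted equally, and the exact estimate $\hat f_1=f_1$. We also let it optimize $w$ together with $\beta$. Its log-likelihood then falls short of that of the true densities by

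$$\Delta_{\mathcal K}(c)=\inf_{h_0,h_1\in\operatorname{conv}\mathcal K}\Big\{\mathrm{KL}(f_1\,\|\,h_1)+\mathrm{KL}\big(f\,\|\,cf_1+(1-c)h_0\big)\Big\}.$$

**Definition 1 (Resolution).** A dictionary *resolves* $(f,f_1)$ to accuracy $\varepsilon$ if $\Delta_{\mathcal K}(c)\le\varepsilon^{5/2}$ for all $0<c\le\alpha^*-\varepsilon$. It resolves the pair *exactly* if $\Delta_{\mathcal K}(c)=0$ for all these $c$.

Let $\mathcal P_d$ be the set of pairs of distinct densities $(f,f_1)$ that are polynomials of degree at most two, with $f_1\ge1/2$. Constants $C$ may change from line to line, and they depend only on $d$ unless stated otherwise. Table 1 fixes the remaining notation.

*Table 1: Notation used in the proofs.*

| Symbol | Definition |
|---|---|
| $n$ | $d-1$, so that $2\gamma_d=\max\{n/2,\ n-2\}$ |
| $z=(x,y)$ | A point of $\mathbb R^n\times\mathbb R$ |
| $\Gamma=(u,v)$ | The hyperplane with slope $u\in\mathbb R^n$ and intercept $v$ |
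| $T(z,\Gamma)$ | The vertical distance $y-v-x\cdot u$ |
| $\Omega$ | $[0,1)^n\times[-n-2,\ n+2]$ |
| $\operatorname{rank}_+F$ | The least $k$ with $F(z,\Gamma)=\sum_{i\le k}a_i(z)b_i(\Gamma)$ and $a_i,b_i\ge0$ |
| $\rho(\delta)$ | $\operatorname{rank}_+(T^2+\delta^2)$ on $\Omega\times\Omega$ |
| $r_d(\varepsilon)$ | $\operatorname{rank}_+((\xi\cdot\zeta)^2+\varepsilon)$ over unit vectors $\xi,\zeta\in\mathbb R^{d+1}$ |

**Theorem 2.** For accuracy $0<\varepsilon<1/4$ the following hold.

1. For each $\eta>0$, some dictionary of at most $C_\eta\varepsilon^{-\gamma_d-\eta}$ kernels exactly resolves every pair in $\mathcal P_d$. If $d=1$, then $C\log(1/\varepsilon)$ kernels suffice.
2. Let $d\ge2$. There are pairs $(f_\Gamma,1)\in\mathcal P_d$, indexed by $\Gamma\in[0,1)^d$ and all with $\alpha^*=1/2$, such that any dictionary of $k$ kernels resolves them only for $\Gamma$ in a set of measure at most $Ck\,\varepsilon^{\gamma_d}\log^d(1/\varepsilon)$.
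3. A linearly independent dictionary that exactly resolves every pair in $\mathcal P_d$ has at least $\varepsilon^{-d/2}/C$ kernels.

Statements 1 and 2 determine the exponent. Statement 3 shows that the gain comes from redundancy. In the plane, redundant kernels lower the exponent from at least $1$ to $1/4$. In no dimension, however, can any design bring it more than $3/2$ below $d/2$.

The hard pairs are explicit. Fix $R$ with $\Omega\subset R\mathcal X$ and put

$$f_\Gamma(z)=\frac12+\frac{T(Rz,\Gamma)^2}{2N_\Gamma},$$

where the normalizer $N_\Gamma$ lies between two positive constants.

These pairs also explain the tolerance in Definition 1. At $c=1/2+\varepsilon$, the function $(f_\Gamma-c)_-$ is at most $\varepsilon$ and is supported on a set of volume $O(\sqrt\varepsilon)$. Take $h_0\propto(f_\Gamma-c)_+$ and bound KL by $\chi^2$. This shows that an unrestricted model loses only $O(\varepsilon^{5/2})$ at $\alpha^*+\varepsilon$. A dictionary that fails Definition 1 has thus lost, before $\alpha^*$, an amount comparable to the drop that AlphaMax must detect after $\alpha^*$.

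Some restriction on how the kernels depend on the data is necessary, since the two true class densities would be a perfect dictionary. The usual dependence, centering the kernels at examples, does not escape the lower bound.

**Corollary 3.** Let $d\ge2$ and $\eta>0$, and assign a kernel of any shape to each possible center. Draw $\Gamma$ uniformly, and draw $k\le\varepsilon^{-\gamma_d+\eta}$ independent centers from $f_\Gamma$. The probability that their kernels resolve $(f_\Gamma,1)$ tends to zero with $\varepsilon$.

Our results also apply to linear programming. Let $\mathcal D$ be the set of real positive semidefinite matrices of order $d+1$ and trace one, translated by $-I/(d+1)$. The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it.

**Theorem 4.** For $d\ge2$ we have $r_d(\varepsilon)=\varepsilon^{-\gamma_d+o(1)}$. The same formula gives the least extension complexity of a polytope $P$ with $(1-\varepsilon)\mathcal D\subset P\subset\mathcal D$.

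### 2.1 Proofs of Theorems 2 and 4

We use two results proved later: the construction in Theorem 5 and the lower bound in Theorem 8.

**Proof of Theorem 4.**

**Part 1:** We may assume that a factorization $a(\xi)\cdot b(\zeta)$ is measurable. Choose finitely many $\zeta_j$ such that the $b(\zeta_j)$ span all the $b(\zeta)$. Replace $a(\xi)$ by the shortest nonnegative vector that has the same inner products with the $b(\zeta_j)$. This preserves the factorization and makes $a$ semialgebraic. Then do the same for $b$.

**Part 2:** We show that $r_d(\varepsilon)\le C\rho(\sqrt\varepsilon/C)+C$ for all $d\ge1$. Split the vectors $\xi$ according to the index $i$ of their largest coordinate in absolute value. For each $i$, split the vectors $\zeta$ according to the index $j\ne i$ of their largest remaining coordinate.

Where $|\zeta_j|$ is below a small constant, $|\xi\cdot\zeta|$ is bounded below, and Lemma 6 gives bounded rank. Elsewhere,

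$$\frac{\xi\cdot\zeta}{\xi_i\zeta_j}=\frac{\xi_j}{\xi_i}+\frac{\zeta_i}{\zeta_j}+\sum_{l\ne i,j}\frac{\xi_l}{\xi_i}\,\frac{\zeta_l}{\zeta_j}$$

has the form $T(z,\Gamma)$ with $z$ and $\Gamma$ bounded. Substitute $x=B(\tilde x-\tfrac12\mathbf 1)$ and $u=B(\tilde u-\tfrac12\mathbf 1)$ for a large constant $B$, and absorb the affine terms into $y$ and $v$. Then $T(z,\Gamma)=B^2T(\tilde z,\tilde\Gamma)$ with $\tilde z,\tilde\Gamma\in\Omega$.

Hence $(\xi\cdot\zeta)^2+\varepsilon\xi_i^2\zeta_j^2$ has nonnegative rank at most $\rho(\sqrt\varepsilon/B^2)$ on this piece. The remainder is $\varepsilon(1-\xi_i^2)+\varepsilon\xi_i^2(1-\zeta_j^2)$, which costs two terms. Theorem 5 now gives the upper bound.

**Part 3:** For the lower bound, restrict to $\xi\propto(x,y,1)$ and $\zeta\propto(-u,1,-v)$, with $z\in\Omega$ and $\Gamma\in[0,1)^d$. Clearing the normalizations gives a function $F$ with $r_d(\varepsilon)$ nonnegative terms and $|F-T^2|\le C\varepsilon$. Apply Theorem 8 with $G=[0,1)^d$ and with $\delta$ the power of two in $[\sqrt\varepsilon,2\sqrt\varepsilon)$.

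**Part 4:** By the generalized theorem of Yannakakis (1991), the least extension complexity equals the nonnegative rank of $(1-\varepsilon)(d+1)(\xi\cdot\zeta)^2+\varepsilon$; see Fawzi (2018, Theorem 4 and Equation 3). This rank is $r_d\big(\varepsilon/((1-\varepsilon)(d+1))\big)$. ∎

**Proof of Theorem 2.**

**To prove Statement 1,** take an optimal factorization for $r_d(\varepsilon')$, where $\varepsilon'=\varepsilon/(4d+8)$. Part 2 above and Theorem 5 bound its size. Consider the cone generated by

$$1,\qquad 1-|z|^2,\qquad (1+|z|^2)\,a_i\Big(\frac{(z,1)}{\sqrt{1+|z|^2}}\Big).$$

For any affine function $\ell$ with coefficient vector $\zeta$, the cone contains $\ell^2+\varepsilon'|\zeta|^2(1+|z|^2)$, and therefore $\ell^2+2\varepsilon'|\zeta|^2$. Also $\int\ell^2\ge|\zeta|^2/(d+2)$.

By the S-lemma (Pólik and Terlaky, 2007), a quadratic $g$ that is nonnegative on $\mathcal X$ is a sum of squares of affine functions plus a nonnegative multiple of $1-|z|^2$. If $\int g\le1$, it follows that $g+\varepsilon/2$ lies in the cone.

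For $c\le\alpha^*-\varepsilon$, both $f_1$ and $f-cf_1$ are at least $\varepsilon/2$, so both lie in the cone. Discard generators that vanish almost everywhere and normalize the rest. Then $h_1=f_1$ and $h_0=(f-cf_1)/(1-c)$ give $\Delta_{\mathcal K}(c)=0$.

**To prove Statement 2,** let $c=1/2-\varepsilon$. Let $G$ be the set of $\Gamma$ for which some $h_0\in\operatorname{conv}\mathcal K$ with rational weights satisfies

$$\int\big(\sqrt g-\sqrt{f_\Gamma}\big)^2<2\varepsilon^{5/2},\qquad g=c+(1-c)h_0 .$$

The set $G$ is relatively open. It contains every resolved $\Gamma$, because KL dominates the left side. For $\Gamma\in G$, choose the first such $h_0$ in a fixed enumeration and put $F(z,\Gamma)=2N_\Gamma(1-c)h_0(z/R)$. Then

$$F-T^2=2N_\Gamma\big(g(z/R)-f_\Gamma(z/R)+\varepsilon\big).$$

We have $|g-f_\Gamma|\le(\sqrt g-\sqrt{f_\Gamma})^2+C|\sqrt g-\sqrt{f_\Gamma}|$, and the slab $\{z\in\Omega:|T|\le s\}$ has volume at most $2s$. By Cauchy–Schwarz,

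$$\int_{|T|\le s}|F-T^2|\,dz\le C\big(\varepsilon^{5/2}+\varepsilon^{5/4}\sqrt s+\varepsilon s\big).$$

With $\delta$ as in Part 3 above, this is at most $C\delta^2s$ for all $s\ge\delta$. Theorem 8 gives the bound on $|G|$.

**To prove Statement 3,** note that exact resolution puts $f_1$ and $f-cf_1$ in the cone of $\mathcal K$, by Pinsker's inequality and compactness. Take $f_1=1$ and $f-\frac12\propto|z-a|^2$ for $a\in\mathcal X$. The cone then contains

$$1=\sum_iw_i\kappa_i(z)\qquad\text{and}\qquad|z-a|^2+4\varepsilon=\sum_i\lambda_i(a)\kappa_i(z).$$

By independence, the coefficients depend linearly on the function represented. Thus $\lambda_i(a)-w_i|a|^2$ is affine in $a$, and the identities hold outside a single null set of $z$.

Setting $z=a$ shows that almost every $a$ has an index $i$ with $w_i>0$ and $\lambda_i(a)\le4\varepsilon w_i$. If $a$ and $a'$ share this index, then $\lambda_i\ge0$ at their midpoint forces $|a-a'|\le4\sqrt\varepsilon$. Comparing volumes finishes the proof. ∎

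**Proof of Corollary 3.** Generate the centers by rejection from a sequence of uniform points that is independent of $\Gamma$. Since $f_\Gamma\le C$, Markov's inequality places them among the first $\lceil k\varepsilon^{-\eta/2}\rceil$ proposals with probability $1-O(\varepsilon^{\eta/2})$. Apply Statement 2 to the kernels of all these proposals. ∎

## 3. Dictionary development

In this section we construct the factorization behind the optimal kernels.

**Theorem 5.** For $0<\delta\le1/2$ and $\eta>0$, we have $\rho(\delta)\le C_\eta\delta^{-2\gamma_d-\eta}$. If $d=1$, then $\rho(\delta)\le C\log(1/\delta)$.

The region where $T$ is small splits into *patches*, each a rescaled copy of the whole problem. We color the patches and let all patches of one color share their factors. Sharing creates unwanted cross terms. The coloring confines them to places where $T^2$ is large enough to absorb them, and the following lemma handles what remains.

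**Lemma 6.** Suppose that $E(z,\Gamma)=\sum_{j\le J}p_j(z)q_j(\Gamma)\ge c>0$ on a product set, where $|p_j|,|q_j|\le B$. Then $\operatorname{rank}_+E$ is bounded in terms of $J$, $B$ and $c$.

**Proof.** Divide the values of $\Gamma$ into boundedly many classes on which each $q_j$ varies by at most $\theta=c/(JB)$. Fix $\Gamma_0$ in a class and put $\sigma_j=q_j(\Gamma)-q_j(\Gamma_0)$. On this class,

$$E(z,\Gamma)=\Big[E(z,\Gamma_0)-\theta\sum_j|p_j|\Big]+\sum_j\Big[(p_j)_+(\theta+\sigma_j)+(p_j)_-(\theta-\sigma_j)\Big],$$

and every factor is nonnegative. ∎

Let $n\ge1$. For an integer $M$, let $\Omega_M$ be $\Omega$ with its first $n$ coordinates multiplied by $M$ and its last by $M^2$. A patch is a triple $s=(p,q,\tau)$ with $p,q\in\{0,\dots,M-1\}^n$ and $\tau\in\mathbb Z$. Its local coordinates are

$$\varphi_s(z)=\big(x-p,\ y-q\cdot(x-p)-\tau\big),\qquad\psi_s(\Gamma)=\big(u-q,\ v+u\cdot p-\tau\big).$$

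They satisfy $T(\varphi_sz,\psi_s\Gamma)=T(z,\Gamma)$. Define

$$Z_s=\{z\in\Omega_M:\varphi_sz\in[0,1)^d\},\qquad G_s=\{\Gamma\in\Omega_M:\psi_s\Gamma\in\Omega\}.$$

Each pair $(z,\Gamma)$ determines exactly one patch with $z\in Z_s$ and $u-q\in[0,1)^n$. The rectangles $Z_s\times G_s$ are therefore disjoint. We have $|T|\le2n+3$ on their union and $|T|\ge1$ outside it.

Given a coloring, a *collision* at $(z,\Gamma)$ is an ordered pair of distinct patches $s,s'$ of the same color with $z\in Z_s$ and $\Gamma\in G_{s'}$.

**Lemma 7 (Coloring).** For all $\eta,\theta>0$ there are $M\ge2$ and a coloring with at most $M^{4\gamma_d+\eta}$ colors such that every $(z,\Gamma)$ has at most $\theta\,T(z,\Gamma)^2$ collisions.

**Proof of Theorem 5.** First let $d=1$. For $y,v\in[-s,s]$,

$$(y-v)^2=4(y_+v_-+y_-v_+)+(y'-v')^2,\qquad y'=|y|-\tfrac s2,\quad v'=|v|-\tfrac s2 .$$

This halves the range at the cost of two terms. After $O(\log(1/\delta))$ steps the range lies in $[-\delta,\delta]$. Lemma 6, applied after rescaling by $\delta$, finishes this case.

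Now let $d\ge2$. Put $B=(2n+3)^2+1$ and apply Lemma 7 with $\theta=1/(2B)$. Suppose that $\delta'=M^2\delta\le1$. By scaling, $\rho(\delta)$ is the nonnegative rank of $T^2+\delta'^2$ on $\Omega_M\times\Omega_M$. Take a factorization $\sum_ia_ib_i$ of $T^2+\delta'^2$ on $\Omega\times\Omega$ with $\rho(\delta')$ terms, and set

$$F(z,\Gamma)=\sum_{\text{colors }\mathcal C}\ \sum_i\Big(\sum_{s\in\mathcal C:\,z\in Z_s}a_i(\varphi_sz)\Big)\Big(\sum_{s'\in\mathcal C:\,\Gamma\in G_{s'}}b_i(\psi_{s'}\Gamma)\Big).$$

The terms with $s=s'$ give $T^2+\delta'^2$ on the union of the rectangles and zero elsewhere. Each collision adds $T(\varphi_sz,\psi_{s'}\Gamma)^2+\delta'^2\le B$. There are no collisions on the union, because $\theta T^2<1$ there. Outside it, they add at most $T^2/2$ in total.

Thus $E=T^2+\delta'^2-F$ vanishes on the union and is at least $1/2$ elsewhere. Only finitely many of the sets $Z_s$ and $G_s$ are nonempty. Partition the points into the atoms generated by the $Z_s$, and the hyperplanes into the atoms generated by the $G_s$. On a product of atoms, $E$ is either zero or a polynomial of degree at most four that is at least $1/2$. Its coefficients are bounded in terms of $M$. Lemma 6 gives

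$$\rho(\delta)\le M^{4\gamma_d+\eta}\rho(M^2\delta)+C_M .$$

Lemma 6 also gives $\rho(\delta)\le C_M$ for $M^{-2}\le\delta\le1$. Iterating yields $\rho(\delta)\le C_\eta\delta^{-2\gamma_d-\eta/2}$. ∎

### 3.1 Proof of Lemma 7

We arrange the digits of $p$ and $q$ in interleaved stages. For two patches of the same color, the highest stage at which they differ will place a sum of squares in one short block of digits of $T$. This sum cannot vanish, so $T$ must be large. Reserving the block costs few colors, because many digits share it.

Choose an integer $N\ge4$ with $15/N<\eta$, then a large integer $\Lambda$, and finally a large base $m$. Put $M=m^{N^3}$ and $n_0=\min\{n,4\}$. In this proof, constants in $O(\cdot)$ depend only on $n$ and $N$.

**Part 1:** We define the coloring. Write the coordinates of $p$ and $q$ in base $m$. In the first $n_0$ coordinates, call the digit at position

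$$\pi(j,r)=Nj-(N-1)r,\qquad N\le j<N^2,\quad0\le r\le N-3,$$

*active at stage $j$*. These positions lie in $[0,N^3)$. They are distinct because $\pi(j,r)\equiv r\pmod N$. All other digits, including all digits of the remaining coordinates, are *passive*.

Let $P_j\in\mathbb Z^{n_0(N-2)}$ list the stage-$j$ digits of $p$ in order of increasing $r$. Let $Q_j$ list those of $q$ in order of decreasing $r$. The positions of corresponding entries add up to

$$D_j=2Nj-(N-1)(N-3)\ \ge\ Nj+1 .$$

For a given $j$, write $p=p^++p^0+p^-$. Here $p^0$ consists of the digits of stage $j$, $p^-$ of the active digits of lower stages, and $p^+$ of all the others. Decompose $q$ in the same way, and put

$$\tau_j=\tau-q^+\cdot(p^0+p^-)-q^0\cdot p^-,\qquad\Phi_j=m^{-D_j}\tau_j-Q_j\cdot P_j+\tfrac12|P_j|^2 .$$

The color of $(p,q,\tau)$ records:

- the passive digits of $p$ and $q$;
- the residue of $\tau$ modulo $\Lambda$;
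- for each stage $j$, the vector $Q_j-P_j$, the residue of $P_j$ modulo $\Lambda$, and the residue of $\lfloor\Phi_j\rfloor$ modulo $m^3$.

Apart from the residues modulo $\Lambda$, an active position contributes a factor of at most $2m$ to the number of colors, and a passive position contributes $m^2$. Each of the first $n_0$ coordinates has at most $3N^2$ passive positions, and there are fewer than $N^2$ stages. The number of colors is therefore at most

$$C_{N,\Lambda}\,M^{2(n-n_0)}\,m^{n_0(N^3+3N^2)}\,m^{3N^2}\le C_{N,\Lambda}\,M^{2n-n_0+15/N}.$$

Since $2n-n_0=4\gamma_d$, this is at most $M^{4\gamma_d+\eta}$ for large $m$.

**Part 2:** We show that a collision forces $T$ to be large. Let $s=(p,q,\tau)$ and $s'=(p',q',\tau')$ collide at $(z,\Gamma)$. The definitions of $Z_s$ and $G_{s'}$ give

$$T=\tau-\tau'-q'\cdot(p-p')+O\big(1+|p-p'|+|q-q'|\big).\tag{1}$$

If $P_j=P_j'$ for every $j$, then $p=p'$ and $q=q'$. In that case $|\tau-\tau'|\ge\Lambda$, so $|T|\ge\Lambda/2$.

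Otherwise, let $j$ be the highest stage with $e=P_j-P_j'\ne0$. Equality of colors gives

$$Q_j-Q_j'=e,\qquad\Lambda\le|e|=O(m),\qquad p^+=p'^+,\qquad q^+=q'^+ .$$

The error in (1) is $O(m^{Nj+1})=O(m^{D_j})$. Expanding its main term gives

$$\tau_j-\tau_j'-q'^0\cdot(p^0-p'^0)+(q^0-q'^0)\cdot p^--q'^-\cdot(p^0-p'^0)-q'^-\cdot(p^--p'^-).\tag{2}$$

Expand the four inner products in (2) into digits. There are $O(1)$ terms, each with an integer coefficient of size $O(m^2)$. The term with positions $\pi(j-i,r)$ and $\pi(j-i',r')$, where $i,i'\ge0$, has weight $m^{D_j+o}$ with

$$o=g-N(i+i'+g),\qquad g=r+r'-(N-3),\qquad|g|\le N-3 .$$

There are three cases.

- If $i+i'+g<0$, then $o\ge3$, and the term is a multiple of $m^{D_j+3}$.
- If $i+i'+g>0$, then $o\le-3$, and the term is $O(m^{D_j})$.
- If $i+i'+g=0$, then $o=-(i+i')$. The terms with $o=0$ add up to $-m^{D_j}Q_j'\cdot e$. Terms with $o=-1$ occur only in the second and third products. One of their factors is an entry of $e$, so they are $O(|e|m^{D_j})$. Terms with $o\le-2$ are $O(m^{D_j})$.

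Because $Q_j-P_j=Q_j'-P_j'$, we also have

$$Q_j'\cdot e=\big(Q_j\cdot P_j-\tfrac12|P_j|^2\big)-\big(Q_j'\cdot P_j'-\tfrac12|P_j'|^2\big)-\tfrac12|e|^2 .$$

Combining these facts,

$$m^{-D_j}T\equiv\Phi_j-\Phi_j'+\tfrac12|e|^2+O(|e|)\equiv\tfrac12|e|^2+O(|e|)\pmod{m^3}.$$

For large $\Lambda$ and $m$, the last expression lies in $[\Lambda^2/4,\ m^3/2]$. Consequently,

$$|T|\ge\tfrac14\Lambda^2m^{D_j}.\tag{3}$$

**Part 3:** We count the collisions at a fixed $(z,\Gamma)$. The point determines $p$, and the hyperplane determines $q'$. Once $q$ is chosen, $z$ determines $\tau$, and hence the color. The color and $q'$ then determine $p'$, and $\Gamma$ leaves $O(1)$ choices for $\tau'$.

There are thus $O(1)$ collisions with $q=q'$. If any exists, then $|T|\ge\Lambda/2$, so their number is $O(T^2/\Lambda^2)$.

If the highest differing stage is $j$, then $q$ differs from $q'$ only in stages $N,\dots,j$. The number of choices for $q$ is at most

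$$m^{n_0(N-2)(j-N+1)}\le m^{4N(j-N+1)}\le m^{2D_j}.$$

This step requires $n_0\le4$, and it is the reason the exponent changes at $d=5$. By (3), the number of such collisions is $O(T^2/\Lambda^4)$. Summing over the stages gives $O(T^2/\Lambda^2)$ collisions in all, which is at most $\theta T^2$ for large $\Lambda$. ∎

## 4. Lower bounds for arbitrary kernels

We now show that the exponent of Theorem 5 cannot be lowered, even for factorizations that are only approximate and that serve only some of the hyperplanes. Throughout this section, $n\ge1$ and $\delta=2^{-L}$ for an integer $L\ge1$.

**Theorem 8.** Let $G\subset[0,1)^d$ be measurable, and let $F=\sum_{i\le k}a_i(z)b_i(\Gamma)$ on $\Omega\times G$, with measurable $a_i,b_i\ge0$. Suppose that

$$\frac1s\int_{z\in\Omega:\ |T|\le s}|F-T^2|\,dz\le A\delta^2\qquad\text{for all }\Gamma\in G\text{ and }s\ge\delta.\tag{4}$$

Then $|G|\le C_A\,k\,\delta^{2\gamma_d}L^d$.

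The proof rests on a general inequality, which we prove in Section 4.1. It limits how much weight a single product can place close to $T=0$ while avoiding $T=0$ itself. Write

$$\mathcal I_s(a,b)=\frac1s\iint_{|T|\le s}a(z)b(\Gamma)\,dz\,d\Gamma .$$

**Lemma 9.** Let $a,b\ge0$ be bounded measurable functions of bounded support on $[0,1)^n\times\mathbb R$. If $t=K\delta$ with $K\ge d$, then

$$\mathcal I_t(a,b)\le CL\Big(\mathcal I_{d\delta}(a,b)+K^n\delta^{n/2}\|a\|_2\|b\|_2\Big).$$

**Proof of Theorem 8.** Constants may depend on $A$. Let $K$ be a large multiple of $\sqrt L$, and put $t=K\delta$. We may assume $t\le1$, since the claim is trivial for bounded $L$.

**Part 1:** We remove the large values. For $j\in\mathbb Z$, let $a_{ij}=a_i\mathbf 1\{2^j\le a_i<2^{j+1}\}$, and define $b_{il}$ in the same way. Let $F'$ be the sum of the products $a_{ij}b_{il}$ with $2^{j+l}\le2t^2$.

At a point with $|T|\le t$ and $F'\ne F$, we have $F\ge2T^2$, so $F\le2|F-T^2|$. Therefore $F'\ge T^2-3|F-T^2|$ whenever $|T|\le t$. For $\Gamma\in G$, the whole slab $|T|\le t$ over $[0,1)^n$ lies in $\Omega$.

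Sum Lemma 9 over the terms of $F'$, and use (4) at $s=t$ and at $s=d\delta$. We obtain

$$|G|\big(\tfrac23K^2-3A\big)\delta^2\le CL\big(|G|\delta^2+K^n\delta^{n/2}S\big),\qquad S=\sum_i\ \sum_{2^{j+l}\le2t^2}\|a_{ij}\|_2\|b_{il}\|_2 .$$

By the choice of $K$, this gives

$$|G|\,t^2\le CLK^n\delta^{n/2}S.\tag{5}$$

**Part 2:** We bound $S$ in two ways. For fixed $i$, the $a_{ij}$ have disjoint supports, and so do the $b_{il}$. For each $r\in\mathbb Z$, Cauchy–Schwarz therefore gives

$$\sum_{j+l=r}\|a_{ij}\|_2\|b_{il}\|_2\le\min\Big\{2^{r+2}\sqrt{|\Omega||G|},\ \ 2^{r/2+1}\sqrt{\|a_i\|_1\|b_i\|_1}\Big\}.$$

Taking $s$ to be a large constant in (4) shows that $\sum_i\|a_i\|_1\|b_i\|_1=\iint F\le C|G|$. Summing over $i$ and over $2^r\le2t^2$ yields

$$S\le Ckt^2\qquad\text{and}\qquad S\le Ct\sqrt{k|G|}.$$

By (5), the first bound gives $|G|\le CkL^{1+n/2}\delta^{n/2}$. The second gives $|G|\le CkL^{n+1}\delta^{n-2}$. ∎

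### 4.1 Proof of Lemma 9

**Part 1:** We start with a fact about functions of one variable. For $\nu\in\mathbb Z$, let $W_\nu=[\nu t,(\nu+1)t)$ and $W_\nu^*=[(\nu-3)t,(\nu+4)t)$. For a nonnegative $g\in L^2(\mathbb R)$, put $g[\nu]=\int_{W_\nu^*}g$.

Call $\nu$ *smooth* for $g$ if $g\ge c_0\,g[\nu]/t$ on $W_\nu^*$ outside a set of measure at most $t/4$, and *rough* otherwise. We claim that, for a suitable constant $c_0>0$,

$$\sum_{\nu\text{ rough}}g[\nu]^2\le Ct\int|\hat g(\omega)|^2\min\{1,|t\omega|^{2n}\}\,d\omega.\tag{6}$$

By scaling, take $t=1$. Suppose that $g[\nu]=1$ and that $g$ is within a small constant $\theta$, in $L^2(W_\nu^*)$, of a polynomial $P$ of degree less than $n$. Then $\int_{W_\nu^*}|P|\ge1/2$. By the Remez inequality, $|P|\ge2c_0$ outside a set of measure $1/8$, for some $c_0$ depending only on $n$. If $\theta$ is small enough, Chebyshev's inequality gives $|g-P|\le c_0$ outside another such set. Hence $\nu$ is smooth.

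For rough $\nu$, it follows that $g[\nu]$ is at most $C$ times the distance from $g$ to these polynomials. Split $g=g_{\rm low}+g_{\rm high}$ at frequency $|\omega|=1$. By Taylor's theorem, this distance is at most

$$\|g_{\rm high}\|_{L^2(W_\nu^*)}+C\big\|g_{\rm low}^{(n)}\big\|_{L^2(W_\nu^*)} .$$

Squaring, summing and applying Plancherel's theorem proves (6).

**Part 2:** We project $a$ and $b$ to one variable at several levels. At level $j\in\{0,\dots,L\}$, divide the range of $x$ into dyadic cubes $I$ of side $\lambda=2^{j-L}$. Divide the range of $u$ into dyadic cubes $J$ of side $\mu=2^{-j}$. If $p$ and $q$ are their lower corners, put

$$Y=y-q\cdot(x-p),\qquad V=v+u\cdot p .$$

Since $\lambda\mu=\delta$, we have $|T-(Y-V)|\le n\delta$ for $x\in I$ and $u\in J$. The images of $a$ and $b$ under $Y$ and $V$ have densities

$$a_{IJ}(s)=\int_Ia\big(x,s+q\cdot(x-p)\big)\,dx,\qquad b_{IJ}(s)=\int_Jb(u,s-u\cdot p)\,du .$$

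Fix $\omega\ne0$, and cover $I$ by at most $(1+|\omega|\delta)^n$ disjoint cubes of side $1/(|\omega|\mu)$. Parseval's identity on each cube, followed by Cauchy–Schwarz, shows that every $h\in L^2(I)$ satisfies

$$\sum_{q\in\mu\mathbb Z^n}\Big|\int_Ih(x)e^{2\pi i\omega q\cdot x}dx\Big|^2\le\lambda^n\Big(1+\frac1{|\omega|\delta}\Big)^n\int_I|h|^2 .$$

Take $h$ to be the Fourier transform of $a$ in $y$ at frequency $\omega$. The term for the corner $q$ of $J$ is then $|\widehat{a_{IJ}}(\omega)|^2$. Moreover,

$$\min\{1,|t\omega|^{2n}\}\Big(1+\frac1{|\omega|\delta}\Big)^n\le(1+K)^n .$$

Call every rough index *marked*. In addition, mark all indices for $a$ at level $0$ and all indices for $b$ at level $L$. By (6), and by the same argument for $b$, every level satisfies

$$\sum_{I,J}\ \sum_{\nu\text{ marked}}a_{IJ}[\nu]^2\le CtK^n\lambda^n\|a\|_2^2,\qquad\sum_{I,J}\ \sum_{\nu\text{ marked}}b_{IJ}[\nu]^2\le CtK^n\mu^n\|b\|_2^2.\tag{7}$$

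For the additional marks, (7) follows directly from Cauchy–Schwarz, since there is only one $J$ at level $0$ and only one $I$ at level $L$.

**Part 3:** A pair $(z,\Gamma)$ with $|T|\le t$ determines, at each level, cubes $I,J$ and indices $\nu,\nu'$ with $Y\in W_\nu$ and $V\in W_{\nu'}$. They satisfy $|\nu-\nu'|\le2$. We first bound the $ab$-mass of the pairs for which, at some level, $\nu$ is unmarked for $a_{IJ}$ and $\nu'$ is unmarked for $b_{IJ}$.

For given $I,J,\nu,\nu'$, this mass is at most $a_{IJ}[\nu]\,b_{IJ}[\nu']$. For $0\le\sigma\le\delta$ we have $W_\nu-\sigma\subset W_{\nu'}^*$, so smoothness gives

$$\int_{W_\nu}a_{IJ}(s)\,b_{IJ}(s-\sigma)\,ds\ge\frac{c_0^2}{2t}\,a_{IJ}[\nu]\,b_{IJ}[\nu'] .$$

Average over $\sigma$ and sum over $I,J,\nu,\nu'$. Since $|Y-V|\le\delta$ implies $|T|\le d\delta$, the mass is at most $Ct\,\mathcal I_{d\delta}(a,b)$ per level.

**Part 4:** Every remaining pair has a marked index at every level. Let $j$ be the last level at which its index for $a$ is marked. Such a level exists, because all indices for $a$ are marked at level $0$. Its index for $b$ is then marked at level $j'=\min\{j+1,L\}$.

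Fix $j$. Let $I,J$ be the cubes of the pair at level $j$, and let $\nu$ be its index for $a$ there. Let $I'\supset I$ and $J'\subset J$ be its cubes at level $j'$, with corners $p',q'$, and let $\nu'$ be its index for $b$ there. The mass of the pairs with these data is at most $a_{IJ}[\nu]\,b_{I'J'}[\nu']$.

Between the two levels, $V$ changes by $u\cdot(p'-p)$, which is within $n\delta$ of $q'\cdot(p'-p)$. Given the cubes, each of $\nu$ and $\nu'$ therefore determines the other up to $C$ choices. Each of $(I,J)$ and $(I',J')$ determines the other up to $2^n$ choices.

Cauchy–Schwarz and (7) now bound the total mass for this $j$ by $CtK^n\delta^{n/2}\|a\|_2\|b\|_2$. Sum the bounds of Parts 3 and 4 over the $L+1$ levels, and divide by $t$. ∎

## 5. Related work

The maximal mixing proportion was studied by Blanchard et al. (2010). Ramaswamy et al. (2016) estimate it through kernel embeddings and prove rates under separability conditions. That work concerns sampling error, whereas ours concerns the approximation error of the reweighting model of Jain et al. (2016). Marteau-Ferey et al. (2020) point out that kernel models with nonnegative coefficients can approximate nonnegative functions poorly. Theorem 2 measures this effect for the best possible kernels. Its third statement is a version of the classical Korovkin argument for positive linear operators.

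Ben-Tal and Nemirovski (2001) approximate the disc, which is $\mathcal D$ for $d=1$, by a linear program of size $O(\log(1/\varepsilon))$. Our case $d=1$ is their folding construction and is not new. Braun et al. (2012) and Fawzi (2018) prove lower bounds for linear approximations of semidefinite programs as the order of the matrices grows. Fawzi (2019) shows that the cone of order three has no exact second-order cone representation. These results do not give the dependence on $\varepsilon$ at fixed order. We know of no earlier determination of the exponent in Theorem 4 for any order above two.

The closest precedent for Section 3 is the work of Kwan et al. (2020), which builds on ideas of Shitov. They color patches of a polytope and use the low nonnegative rank of distant interactions. The use of digits and a sum of squares to exclude coincidences goes back to Behrend (1946). Pohoata (2026) uses a related positivity in totally real number fields to construct nearly optimal families of separated point–line pairs. Our recursion needs more, because it must separate whole patches and bound the number of collisions. The interleaved stages of Lemma 7 achieve this while leaving almost all digit positions active.

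Lemma 9 belongs to the high–low method of Roth (1972), Guth et al. (2019) and Cohen et al. (2024). The last of these also uses rectangles of all side ratios, as our levels do. The version needed here must tolerate quadratic growth in $T$ in every dimension, which is why roughness is measured against polynomials.

## 6. Conclusions

We asked how far the choice of kernels can improve AlphaMax. For quadratic densities the optimal number of kernels is $\varepsilon^{-(d-1)/4+o(1)}$ when $2\le d\le5$, and $\varepsilon^{-(d-3)/2+o(1)}$ when $d\ge5$. A logarithmic number suffices only in dimension one, the dimension to which Jain et al. reduce their data before running the algorithm.

The constants in our construction are very large, so it establishes what is possible and is not a practical recipe. It also requires the weights $w$ to be optimized together with $\beta$. The size of the $o(1)$ term remains open, as does the optimal exponent for polynomials of higher degree and for general smooth densities. The lower bound applies to any such class that contains the pairs $(f_\Gamma,1)$.

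## References

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc Natl Acad Sci USA*, 32:331–332, 1946.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math Oper Res*, 26(2):193–205, 2001.

G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *J Mach Learn Res*, 11:2973–3009, 2010.

G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). In *FOCS*, pages 480–489, 2012.

A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. arXiv:2409.07658, 2024.

H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.

H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math Program*, 175:109–118, 2019.

L. Guth, N. Solomon, and H. Wang. Incidence estimates for well spaced tubes. *Geom Funct Anal*, 29:1844–1863, 2019.

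S. Jain, M. White, M. W. Trosset, and P. Radivojac. Nonparametric semi-supervised learning of class proportions. arXiv:1601.01944, 2016.

M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836, 2020.

U. Marteau-Ferey, F. Bach, and A. Rudi. Non-parametric models for non-negative functions. arXiv:2007.03926, 2020.

C. Pohoata. The sharp exponent for the minimal distance problem. Preprint, 2026. Cited from memory; no proof here depends on it.

I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Rev*, 49(3):371–418, 2007.

H. G. Ramaswamy, C. Scott, and A. Tewari. Mixture proportion estimation via kernel embeddings of distributions. In *ICML*, 2016.

K. F. Roth. On a problem of Heilbronn, II. *Proc London Math Soc*, 25:193–212, 1972.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J Comput Syst Sci*, 43(3):441–466, 1991.
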